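# Peak Speed of Plane Poiseuille Flow under Time-Dependent Cross-Stream Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the fluid in a pressure-driven channel can be made to move downstream by a force with no streamwise component. We use the nonlinear streamwise constant Navier–Stokes equations with no-slip walls, a fixed pressure gradient and spanwise period $L$. Starting from laminar flow, and in units of the laminar centreline speed, the largest attainable speed at any Reynolds number is
$$\frac{2}{\pi^2}\Big(\log L+\frac12\log\log L\Big)+O(1)\qquad (L\to\infty).$$
The second term is available only in bursts: it is absent from the largest time average of the peak speed. If the rescaled input power is at most $P$, the largest speed is asymptotic to $\frac{2}{\pi^2}\log\min(L,P^{1/2})$ as $L,P\to\infty$. For steady flows, $P^{1/2}$ is replaced by $P^{1/3}$. The upper bounds rest on dissipation inequalities with non-quadratic storage functionals, and we construct flows that match them.

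## 1. Introduction

### 1.1 Literature Review

Streamwise constant perturbations of parallel shear flows decay at every Reynolds number (Joseph & Hung 1971; Bobba, Bamieh & Doyle 2002). They are nevertheless very sensitive to cross-stream forces, which create streaks by displacing streamwise momentum (Jovanović & Bamieh 2005). Ahmadi, Valmorbida, Gayme & Papachristodoulou (2018) studied this sensitivity in the nonlinear equations through dissipation inequalities. Their estimate of stability to persistent disturbances uses a weighted kinetic energy. It bounds the $L^2$ norm of the response linearly in the forcing, with constants depending on the spanwise period.

Such an estimate does not say how fast a streak can become. In plane Couette flow, the maximum principle shows that cross-stream forcing never makes the fluid outrun the walls. In Poiseuille flow the pressure gradient supplies momentum everywhere, so fluid kept away from the walls keeps accelerating.

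The closest earlier results concern exit times of diffusions with incompressible drift.

- Berestycki, Kagan, Joulin & Sivashinsky (1997) observed numerically that stirring can promote hot spots in long rectangles.
- Berestycki, Kiselev, Novikov & Ryzhik (2010) proved a bound that is independent of the steady drift but depends on the domain.
- Iyer, Novikov, Ryzhik & Zlatoš (2010) showed that some steady drift increases the largest exit time in every bounded, simply connected $C^1$ planar domain other than a disc. Their upper bound, $|\Omega|/4\pi$, excludes steady overshoot in a circular pipe. For an elongated cross-section it is linear in the length.
- Hess-Childs, Raquépas & Rowan (2025) showed that time-dependent drift cannot make the heat kernel more concentrated in $\mathbb R^d$, although it can on a torus.

### 1.2 Contribution

We determine the largest speed under arbitrary time-dependent cross-stream forcing, up to a bounded error as $L\to\infty$. We also find that time-dependent flows outperform steady ones. With unlimited power, they gain $\pi^{-2}\log\log L+O(1)$. With large but limited power in a sufficiently wide channel, they gain an asymptotic factor $3/2$. We know of no earlier result of either kind, for shear flows or for exit times. As a corollary, the pointwise response to persistent cross-stream forces grows only logarithmically with their amplitude, uniformly in the span.

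### 1.3 Organization

Section 2 sets up the model. Section 3 states the theorems and derives the upper bounds. Section 4 presents the flows that attain them, and Section 5 discusses the results. The supporting propositions are proved in the appendices.

## 2. The Forced Flow Model

Let $\Omega=(-1,1)\times(\mathbb R/L\mathbb Z)$, with $L\ge2$ and coordinates $(y,z)$, $|z|\le L/2$. Consider perturbations $\boldsymbol u=(u_x,u_y,u_z)$ of $U=1-y^2$ that vanish on the walls $y=\pm1$. The velocity and pressure perturbations are independent of $x$, and the body force is $\boldsymbol d=(0,d_y,d_z)$.

Measure time in units of $Re$ and put
$$w=\tfrac12(U+u_x),\qquad \boldsymbol b=Re\,(u_y,u_z),\qquad \boldsymbol f=Re^2(d_y,d_z).$$
The Navier–Stokes equations become
$$\partial_tw+\boldsymbol b\cdot\nabla w=\Delta w+1,\tag{2.1}$$
$$\partial_t\boldsymbol b+\boldsymbol b\cdot\nabla\boldsymbol b+\nabla\Pi=\Delta\boldsymbol b+\boldsymbol f,\qquad\nabla\cdot\boldsymbol b=0,\tag{2.2}$$
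with $w$ and $\boldsymbol b$ zero on the walls. The rescaled input power is
$$\mathcal P(t)=Re^3\int_\Omega\boldsymbol u\cdot\boldsymbol d=\int_\Omega\boldsymbol b\cdot\boldsymbol f=\frac12\frac{d}{dt}\|\boldsymbol b\|_2^2+\|\nabla\boldsymbol b\|_2^2.\tag{2.3}$$

A flow is *admissible* if it is smooth and is laminar for $t\le0$. Every smooth divergence-free $\boldsymbol b$ that vanishes on the walls and for $t\le 0$ gives an admissible flow, with $\boldsymbol f$ defined by (2.2). The maximum principle gives $w\ge0$.

We write $\nabla^\perp\psi=(\partial_z\psi,-\partial_y\psi)$ and $\lambda=\pi^2/4$. Functions vanishing on the walls satisfy the Poincaré inequality $\|\partial_y\phi\|_2^2\ge\lambda\|\phi\|_2^2$. The letter $C$ denotes absolute constants.

## 3. Peak Speed and Dissipation Inequalities

### 3.1 Pointwise Input-Output Properties

**Definition 3.1 (Peak speed).** Let $\mathcal U(t)=\max_\Omega(U+u_x)=2\max_\Omega w$, which equals $1$ for laminar flow. With suprema over admissible flows, set
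$$M(L)=\sup\ \sup_t\mathcal U(t),\qquad \overline M(L)=\sup\ \langle\mathcal U\rangle,$$
where $\langle\cdot\rangle=\limsup_{T\to\infty}T^{-1}\int_0^T(\cdot)\,dt$. Define $M(L,P)$ like $M(L)$, under the constraint $\mathcal P(t)\le P$ for all $t$. Let $M_{\rm st}(L,P)$ be the supremum of $\mathcal U$ over smooth steady solutions with $\mathcal P\le P$.

**Theorem 3.2 (Largest speed).** *As $L\to\infty$,*
$$\frac{\pi^2}{2}M(L)=\log L+\frac12\log\log L+O(1).$$

**Theorem 3.3 (Largest sustained speed).** *As $L\to\infty$,*
$$\frac{\pi^2}{2}\overline M(L)=\log L+O(1).$$
*For every admissible flow and $r\ge0$, the set of times at which $\frac{\pi^2}{2}\mathcal U\ge\log L+r$ has upper density at most $Ce^{-r}$.*

**Theorem 3.4 (Limited power).** *As $\min(L,P)\to\infty$,*
$$\frac{\pi^2}{2}M(L,P)\sim\log\min(L,P^{1/2}),\qquad \frac{\pi^2}{2}M_{\rm st}(L,P)\sim\log\min(L,P^{1/3}).$$

**Corollary 3.5 (Persistent disturbances).** *As $G\to\infty$, admissible flows with $Re^2\sup_t\|\boldsymbol d\|_2\le G$ satisfy*
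$$\sup_t\mathcal U\le\Big(\frac2{\pi^2}+o(1)\Big)\log G,$$
*uniformly in $L\ge2$. If $L\ge G^{2/3}$, some such flow reaches $(\frac4{3\pi^2}-o(1))\log G$.*

### 3.2 Storage Functionals

Fix a time $T$ and put $\boldsymbol c(s)=-\boldsymbol b(T-s)$. The adjoint of (2.1) is
$$\partial_s\rho+\boldsymbol c\cdot\nabla\rho=\Delta\rho,\qquad\rho|_{y=\pm1}=0,\qquad\rho(0)=\rho_0.\tag{3.1}$$
Let $\rho_0$ be a probability density and $m(s)=\int_\Omega\rho(s)\le1$. Since $\frac{d}{ds}\int\rho(s)w(T-s)=-m(s)$,
$$\int_\Omega\rho_0\,w(T)=\int_0^\infty m(s)\,ds.\tag{3.2}$$
To bound $\max w(T)$, it suffices to bound the right side for smooth $\rho_0$ of small support.

**Lemma 3.6.** *There is an absolute constant $K\ge1$ such that, for every smooth divergence-free $\boldsymbol c$ vanishing on the walls, solutions of (3.1) satisfy*
$$\|\rho(1)\|_\infty\le K\min(\|\rho_0\|_1,\|\rho_0\|_2),\qquad\int_0^\infty\|\rho\|_2\,ds\le C\|\rho_0\|_1.\tag{3.3}$$
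*Let $\rho_0$ be a probability density or a unit point mass. For $S\subset\Omega$ with $|S|\ge1$, put $t_S=1+\pi^{-2}\log(K|S|)$. Then*
$$\int_S\rho(s)\le e^{-\lambda(s-t_S)^2/s}\quad(s\ge t_S),\qquad\int_{t_S}^\infty\!\!\int_S\rho\le C\sqrt{t_S}.\tag{3.4}$$

With $S=\Omega$, this gives the leading term of the upper bound in Theorem 3.2, with error $O(\sqrt{\log L})$. To find the next term we use an entropy with a moving cutoff. Let
$$\Psi(r)=2r^2\quad(0\le r\le1),\qquad\Psi(r)=r\log r+3r-1\quad(r\ge1).$$

**Proposition 3.7.** *Let $\theta(s)>0$ be Lipschitz and $a=\theta/|\Omega|$. The storage functional $V=\int_\Omega a\,\Psi(\rho/a)\ge0$ satisfies, for almost every $s>0$,*
$$\frac{dV}{ds}\le-\Big(\pi^2+\frac{\theta'}{\theta}\Big)m+\lambda\theta+|\theta'|.\tag{3.5}$$

*Upper bound in Theorem 3.2.* Take $\kappa=\sqrt{t_\Omega}\ge1$ and $\theta(s)=\kappa^{-1}e^{-|s-t_\Omega|/\kappa}$. Since $\Psi(r)\le r(\log_+r+3)$ and $\rho(1)\le K$,
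$$V(1)\le\log\frac{K|\Omega|}{\theta(1)}+3=(\pi^2+\kappa^{-1})(t_\Omega-1)+\log\kappa+3.$$
The ratio $\theta'/\theta$ equals $\kappa^{-1}$ before $t_\Omega$ and $-\kappa^{-1}$ afterwards. Also $\int(\lambda\theta+|\theta'|)\,ds\le C$. Integrating (3.5) over $(1,\infty)$ therefore gives
$$(\pi^2+\kappa^{-1})\int_1^\infty m\le V(1)+\frac2\kappa\int_{t_\Omega}^\infty m+C\le V(1)+C,$$
where the last step uses (3.4). Hence $\int_0^\infty m\le t_\Omega+\pi^{-2}\log\kappa+C$. By (3.2), this is the required bound. ∎

For time averages we use a storage functional of $w$ itself.

**Proposition 3.8.** *For each $k\ge2/\pi^2$ there is a function $\Phi\ge0$ such that every admissible flow satisfies*
$$\frac d{dt}\int_\Omega\Phi(w)\le e^2\lambda|\Omega|-4\lambda^3e^{\pi^2k}\|(w-k)_+\|_2^2.\tag{3.6}$$

*Upper bounds in Theorem 3.3.* By comparison, $w(t+s)\le k+s+\phi(s)$, where $\phi$ solves the source-free version of (2.1) with data $(w(t)-k)_+$. Thus (3.3) gives
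$$\max w(t+1)\le k+1+K\|(w(t)-k)_+\|_2.$$
Averaging (3.6), we obtain
$$\big\langle(\max w-k-1)_+^2\big\rangle\le CLe^{-\pi^2k}.$$
The choice $k=\pi^{-2}(\log L+2)$ bounds $\overline M(L)$. The choice $k=\pi^{-2}(\log L+r)-2$ gives the density bound. If this second $k$ is below $2/\pi^2$, then $r\le C$ and the claim is trivial. ∎

When the power is limited, the adjoint density can occupy only part of the span.

**Proposition 3.9.** *Uniformly in $L\ge2$, as $P\to\infty$,*
$$\frac{\pi^2}2M(L,P)\le\Big(\frac12+o(1)\Big)\log P,\qquad\frac{\pi^2}2M_{\rm st}(L,P)\le\Big(\frac13+o(1)\Big)\log P.$$

Identity (3.2) also holds for steady flows. So (3.4) with $S=\Omega$ and Proposition 3.9 give both upper bounds in Theorem 3.4.

If $\|\boldsymbol f\|_2\le G$ at all times, then (2.3) gives $\|\boldsymbol b\|_2\le G/\lambda$ and $\mathcal P\le G^2/\lambda$. The upper bound in Corollary 3.5 follows.

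## 4. Flows That Attain the Bounds

### 4.1 A Focusing Burst

For $\sigma\ge0$, define $\zeta(\sigma,z)$ by
$$z=e^{(\sigma+\zeta^2)/2}\,\frac{\sinh(\sqrt\sigma\,\zeta)}{\sqrt\sigma}.\tag{4.1}$$
Let $\sigma=\frac{\pi^2}2(T-t)$ measure the time remaining until the peak. Appendix D constructs a cross-stream flow for which
$$\underline w=\frac1{\pi^2}\Big(h-\sigma-\zeta^2+\log\cos^2\frac{\pi y}2-\frac12e^{-\sigma}\Big)\tag{4.2}$$
is a subsolution of (2.1) wherever it is positive.

**Proposition 4.1.** *If $h>0$ and $L\ge2e^h/\sqrt h$, then $\frac{\pi^2}2M(L)\ge h-\frac12$.*

For $L\ge2e$ we may take $h=\log(L/2)+\frac12\log\log(L/2)$. This completes the proof of Theorem 3.2.

### 4.2 A Steady Cell

The next flow draws fluid along the span towards $z=0$ and expels it towards the walls. It regularizes the field
$$\Big(\pi\tan\frac{\pi y}2,\ -\frac{\pi^2}2z\sec^2\frac{\pi y}2\Big).$$
Reversing the first component gives Doob's drift for Brownian motion conditioned to stay in $(-1,1)$.

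**Proposition 4.2.** *Let $h\ge4$, $R=e^h$ and $L\ge4R$. There is a smooth divergence-free field $\boldsymbol b_R$, compactly supported in $(-1,1)\times(-2R,2R)$, with*
$$|\boldsymbol b_R|+|\nabla\boldsymbol b_R|+|\Delta\boldsymbol b_R|+|\boldsymbol b_R\cdot\nabla\boldsymbol b_R|\le Rh^C,\tag{4.3}$$
*for which the steady solution of (2.1) satisfies $\pi^2w(0,0)\ge h-4$.*

If $\boldsymbol b_R$ is switched on smoothly during $0\le t\le1$, then $w$ converges uniformly to this steady solution, by the Poincaré inequality and (3.3). The force satisfies $\|\boldsymbol f\|_2\le R^{3/2}h^C$, and the steady power is at most $R^3h^C$. Three choices of $R$, with $\varepsilon>0$ arbitrarily small, give three lower bounds:

- $R=L/4$ completes Theorem 3.3.
- $R=\min(L/4,P^{1/3-\varepsilon})$ completes the steady part of Theorem 3.4.
- $R=G^{2/3-\varepsilon}$ completes Corollary 3.5.

### 4.3 A Cascade of Cells

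A steady cell moves an area of order $R$ at speed of order $R$. A time-dependent flow can use less power. Many short cells first produce many fast cores. Groups of cores are then carried together and compressed into faster cores, and the process is repeated. Only a few cores need to travel far.

**Proposition 4.3.** *Fix an integer $n\ge3$. As $R\to\infty$, uniformly for $L\ge R^{n+2}$ and $P\ge R^{2n+4}$,*
$$\frac{\pi^2}2M(L,P)\ge(n-o(1))\log R.$$

Take $R^{n+2}=\min(L,P^{1/2})$. Since $n$ is arbitrary, this completes Theorem 3.4.

## 5. Discussions

The table lists the largest values of $\frac{\pi^2}2\mathcal U$. The steady entry for unlimited power follows from Theorem 3.3 and Proposition 4.2, since every steady solution is the long-time limit of an admissible flow.

| Constraint | Steady flows | Time-dependent flows |
|---|---|---|
| Span $L\to\infty$, unlimited power | $\log L+O(1)$ | $\log L+\frac12\log\log L+O(1)$ |
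| Power $P\to\infty$, $L\ge P^{1/2}$ | $(\frac13+o(1))\log P$ | $(\frac12+o(1))\log P$ |

The streamwise energy does not detect this growth. From $\frac d{dt}\|w\|_2\le-\lambda\|w\|_2+|\Omega|^{1/2}$, the root-mean-square streamwise speed never exceeds $8/\pi^2$.

For fixed $L$, each of our flows needs a physical force of order $Re^{-2}$. The overshoot grows slowly with the span: Proposition 4.1 gives $M(L)>1$ for $L\ge200$. We have not optimized the additive constants.

The upper bounds in Theorems 3.2 and 3.3 use only the Poincaré and Nash inequalities. By scaling, they apply to (2.1) in any smooth bounded planar cross-section with first Dirichlet eigenvalue $\lambda_1$, after replacing $\pi^2$ by $4\lambda_1$ and $L$ by $\lambda_1|\Omega|$.

We have not determined the best constant in Corollary 3.5. We also make no claim about the stability of these flows, or about perturbations that depend on $x$.

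## Appendix A. Proof of Lemma 3.6

The first part is the argument of Nash (1958). Let $\phi$ vanish on the walls, and extend it periodically in $z$ and by zero in $y$. Multiply it by a spanwise cutoff on scale $L$. The planar Nash inequality and the Poincaré inequality then give
$$\|\phi\|_2^2\le C\|\phi\|_1\|\nabla\phi\|_2$$
on $\Omega$, uniformly in $L\ge2$.

Now $\frac d{ds}\|\rho\|_2^2=-2\|\nabla\rho\|_2^2$, and $\|\rho\|_1$ does not increase. Using the Nash inequality on $(0,s/2)$ and the Poincaré inequality on $(s/2,s)$,
$$\|\rho(s)\|_2\le Cs^{-1/2}e^{-\lambda s/2}\|\rho_0\|_1.$$
The adjoint equation has the same form, so the same bound holds from $L^2$ to $L^\infty$. These bounds and their composition give (3.3). They extend to point masses by approximation.

Let $0<\alpha<1$ and $p=1/(1-\alpha)$. The standard $L^p$ estimate is
$$\frac d{ds}\int\rho^p=-4\alpha\|\nabla\rho^{p/2}\|_2^2\le-\pi^2\alpha\int\rho^p.$$
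Since $\|\rho(1)\|_p\le K^\alpha$, Hölder's inequality gives
$$\int_S\rho(s)\le(K|S|)^\alpha e^{-\pi^2\alpha(1-\alpha)(s-1)}\le e^{-\pi^2[\alpha(s-t_S)-\alpha^2s]}.$$
The choice $\alpha=(s-t_S)/2s$ proves the first part of (3.4). Integrating separately over $(t_S,2t_S)$ and $(2t_S,\infty)$ proves the second. ∎

## Appendix B. Derivation of the Dissipation Inequalities

*Proof of Proposition 3.7.* The function $\Psi$ is $C^{1,1}$ and $\Psi'(0)=0$. Moreover $\Psi''=(F')^2$ for $F(r)=2\min(r,\sqrt r)$. Put $r=\rho/a$. Advection contributes nothing to $dV/ds$, so
$$\frac{dV}{ds}=-a\int|\nabla F(r)|^2-a'\int\big(r\Psi'(r)-\Psi(r)\big).$$
Since $F(r)^2\ge4r-1$, the Poincaré inequality bounds the first term by $-\pi^2m+\lambda\theta$.

The function $r\Psi'-\Psi$ equals $2r^2$ for $r\le1$ and $r+1$ for $r\ge1$, so it differs from $r$ by at most $1$. The second term is therefore at most $-(\theta'/\theta)m+|\theta'|$. ∎

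*Proof of Proposition 3.8.* Put $\beta=2\lambda$ and
$$F(w)=\begin{cases}e\beta w,&0\le w\le1/\beta,\\ e^{\beta w},&1/\beta\le w\le k,\\ e^{\beta k}\big(1+\beta(w-k)\big),&w\ge k.\end{cases}$$
Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''=(F')^2$. Then
$$\frac d{dt}\int\Phi(w)=\int\Phi'(w)-\|\nabla F(w)\|_2^2\le\int H(w),\qquad H=\Phi'-\lambda F^2.$$
We have $H(0)=0$ and $H'=F'(F'-\beta F)$. On the three intervals, $H'$ equals $e^2\beta^2(1-\beta w)$, $0$ and $-\beta^3e^{2\beta k}(w-k)$ respectively. Hence
$$H(w)\le e^2\lambda-4\lambda^3e^{\pi^2k}(w-k)_+^2.\qquad∎$$

## Appendix C. Proof of Proposition 3.9

In both cases (2.3) gives $\|\boldsymbol b\|_2\le A:=\sqrt{P/\lambda}$. We take $A$ large. After a translation, we may assume that $\rho_0$ is supported in $|z|\le1$.

**Time-dependent flows.** For every $\ell\ge1$ and $s\ge0$,
$$\int_{|z|\ge2\ell}\rho(s)\le CA/\ell.\tag{C.1}$$
This is trivial if $2\ell\ge L/2$. Otherwise take a cutoff $\varphi(z)\in[0,1]$ on scale $\ell$, equal to $0$ for $|z|\le\ell$ and to $1$ for $|z|\ge2\ell$. The outward normal derivative of $\rho$ is nonpositive, so
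$$\frac d{ds}\int\varphi\rho\le\int(\varphi''+c_z\varphi')\rho\le\frac{CA}\ell\|\rho\|_2,$$
where $c_z$ is the spanwise component of $\boldsymbol c$. Now (3.3) gives (C.1).

Fix $0<\varepsilon<1$ and put $\gamma=\varepsilon/4$. For $s\ge(1+\varepsilon)\pi^{-2}\log A$, choose $\ell=Ae^{\gamma s}$ and $S=\{|z|<2\ell\}$. For large $A$,
$$t_S\le\frac{s}{1+\varepsilon}+\frac{\gamma s}{\pi^2}+C\le(1-\gamma)s.$$
By (C.1) and (3.4), $m(s)\le Ce^{-\gamma s}+e^{-\lambda\gamma^2s}$. Thus
$$\pi^2\int_0^\infty m\le(1+\varepsilon)\log A+O_\varepsilon(1),$$
which proves the first bound.

**Steady flows.** The function $\Gamma=\int_0^\infty\rho\,ds$ satisfies
$$-\Delta\Gamma-\boldsymbol b\cdot\nabla\Gamma=\rho_0,\qquad\int\rho_0w=\int\Gamma,\qquad\|\Gamma\|_2\le C.$$
We use an exponential weight in the manner of Agmon (1982). Let $\mu(z)=\int|b_z|\,dy$, so that $\int\mu^2dz\le2A^2$. Let $D(z)$ be the distance from $0$ on the spanwise circle in the metric $|dz|/(1+\mu)$. The weight $\varphi=(e^{(D-1)/2}-1)_+$ vanishes on the support of $\rho_0$, and
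$$|\varphi'|\le\frac{1+\varphi}{2(1+\mu)}.$$
Testing the equation with $\varphi^2\Gamma$ gives
$$\|\nabla(\varphi\Gamma)\|_2^2=\|\varphi'\Gamma\|_2^2-\int b_z\varphi\varphi'\Gamma^2.$$

Put $N_1=\|\varphi\,\partial_y\Gamma\|_2$ and $N_2=\|(1+\varphi)\Gamma\|_2$. At each $z$ we have $\sup_y\Gamma^2\le\|\Gamma\|_{L^2_y}\|\partial_y\Gamma\|_{L^2_y}$. Therefore $N_1^2\le\frac14N_2^2+\frac12N_1N_2$, and so $N_1\le N_2$. The Poincaré inequality gives $N_2\le\|\Gamma\|_2+\frac2\pi N_1$. Hence $N_2\le C$, and
$$\int e^D\Gamma^2\le C.\tag{C.2}$$

Let $\ell_r$ be the length of $\{z:D\le r\}$. The integral of $(1+\mu)^{-1}$ over this set is at most $2r$. By Hölder's inequality,
$$\ell_r\le(2r)^{2/3}(2\ell_r+4A^2)^{1/3}.$$
It follows that $\ell_r\le CrA^{2/3}$ for $r\ge1$.

Take $S=\{D\le\log A\}\subset\Omega$. Then $1\le|S|\le CA^{2/3}\log A$, and
$$\int_{\Omega\setminus S}e^{-D}\le\int_{\log A}^\infty2\ell_re^{-r}dr\le C.$$
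By (C.2) and Cauchy–Schwarz, $\int_{\Omega\setminus S}\Gamma\le C$. By (3.4), $\int_S\Gamma\le t_S+C\sqrt{t_S}$. Altogether $\pi^2\int\Gamma\le(\frac23+o(1))\log A$. ∎

## Appendix D. Proof of Proposition 4.1

We work first on $(-1,1)\times\mathbb R$, with $0\le\sigma\le h$.

**Step 1: the profile.** Write (4.1) as $z=e^{\sigma/2}k(\sigma,\zeta)$. The function $k$ is entire and odd in $\zeta$, with nonnegative Taylor coefficients, and $k_\zeta\ge1$. So $\zeta(\sigma,z)$ is well defined and smooth. The function $\xi=\zeta^2$ satisfies
$$\xi_{zz}=e^{-\sigma}\Big(\frac2{k_\zeta^2}-\frac{2\zeta k_{\zeta\zeta}}{k_\zeta^3}\Big)\le2e^{-\sigma}.\tag{D.1}$$
Comparing Taylor coefficients gives $|k|\le|\zeta|k_\zeta$ and $|k_\sigma|\le\zeta^2|k|$. Hence $\xi_\sigma$, taken at fixed $z$, grows at most polynomially in $\zeta$. Set
$$E=\xi-\log\cos^2\frac{\pi y}2,\qquad g=\frac{\pi^2}2\Big(\xi_\sigma+\tan^2\frac{\pi y}2\Big).$$
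For each $\sigma$, the origin is the only critical point of $E$, and the positive level sets are closed curves around it.

**Step 2: $g$ has zero mean on every level curve.** For $\gamma\ge1$, integration by parts and a Gaussian integral give
$$\int_{\mathbb R}e^{-\gamma\xi}dz=2\gamma\int_{\mathbb R}\zeta e^{-\gamma\zeta^2}z\,d\zeta=\frac{\gamma\sqrt\pi}{(\gamma-\frac12)^{3/2}}\exp\frac{\gamma\sigma}{2\gamma-1}.$$
Differentiating in $\sigma$, we find
$$\int\xi_\sigma e^{-\gamma\xi}dz=-\frac1{2\gamma-1}\int e^{-\gamma\xi}dz.$$
Integration by parts in $y$ gives the opposite factor:
$$\int_{-1}^1\tan^2\frac{\pi y}2\,\cos^{2\gamma}\frac{\pi y}2\,dy=\frac1{2\gamma-1}\int_{-1}^1\cos^{2\gamma}\frac{\pi y}2\,dy.$$
Thus $\iint ge^{-\gamma E}\,dy\,dz=0$ for all $\gamma\ge1$, with absolute convergence. The coarea formula and uniqueness of the Laplace transform imply
$$\oint_{\{E=r\}}\frac{g}{|\nabla E|}\,dl=0\qquad\text{for all }r>0.\tag{D.2}$$
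This is a time-dependent version of the streamline solvability condition in Freidlin–Wentzell averaging, which Iyer et al. (2010) also use.

**Step 3: the flow.** The integral in (D.2) is the time integral of $g$ around a periodic orbit of $\nabla^\perp E$. Integrate $-g$ along these orbits, starting from the transversal $\{y=0,z>0\}$. By (D.2), this defines a single-valued function $\psi$ on $\{E>0\}$. It is smooth in $(\sigma,y,z)$ and satisfies $\nabla^\perp\psi\cdot\nabla E=g$.

Let $\chi\in[0,1]$ be smooth, zero near $0$ and equal to $1$ on $[\varepsilon,\infty)$. The field $\boldsymbol b=\nabla^\perp(\chi(E)\psi)$ is smooth, and $\boldsymbol b\cdot\nabla E=\chi(E)g$. Since $g$ vanishes at the origin for every $\sigma$, a small $\varepsilon$ ensures
$$|g-\boldsymbol b\cdot\nabla E|\le\tfrac15e^{-h}.\tag{D.3}$$

The function (4.2) is positive only inside the compact set $Q=\{\sigma+E\le h\}$. On $Q$ we have $|\zeta|\le\sqrt h$ and $\sqrt\sigma|\zeta|\le h/2$. Since $\sinh(x)/x$ increases for $x>0$,
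$$|z|\le e^{h/2}\sqrt h\,\frac{\sinh(h/2)}{h/2}<\frac{e^h}{\sqrt h}\le\frac L2.$$
We may therefore cut off the stream function inside $(-1,1)\times(-L/2,L/2)$ without changing it near $Q$.

Put $T=1+2h/\pi^2$, so that $0\le\sigma\le h$ corresponds to $1\le t\le T$. Extend the stream function smoothly to all times, keeping compact spatial support and making it zero for $t\le0$. The resulting flow is admissible.

**Step 4: comparison.** On $Q$, (D.1) and (D.3) give
$$\pi^2(\partial_t+\boldsymbol b\cdot\nabla-\Delta)\underline w=\pi^2+(g-\boldsymbol b\cdot\nabla E)+\xi_{zz}-\frac{\pi^2}4e^{-\sigma}<\pi^2,$$
because $\frac15+2<\frac{\pi^2}4$. At $t=1$, and outside $Q$, we have $\underline w<0\le w$. The maximum principle yields $w\ge\underline w$ for $1\le t\le T$. In particular, $\pi^2w(T,0,0)\ge h-\frac12$. ∎

## Appendix E. Proofs of Propositions 4.2 and 4.3

### E.1 The Steady Cell

Put $\Lambda=\pi^2(1-2/h)^{-2}$, which is at most $4h^3$. Define an odd function $q$ and an even function $B$ by
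$$q'=\frac{\Lambda+q^2}{2\big(1+q^2/(4h^3)\big)},\qquad q(0)=0,\qquad B(y)=\int_0^yq.$$
Then
$$1\le q'\le2h^3,\qquad2q'-q^2\le\Lambda,\tag{E.1}$$
and $q''$ and $q'''$ are bounded by $h^C$ on $[-1,1]$. For $y\ge0$, separation of variables gives
$$y\le\frac\pi{\sqrt\Lambda}+\frac{q(y)}{2h^3}=1-\frac2h+\frac{q(y)}{2h^3}.$$
Integrating the resulting lower bound on $q$ over $(1-2/h,1-1/h)$ shows that $B(1-1/h)\ge h$. So the function
$$w_R=\Lambda^{-1}\Big(h-B(y)-\tfrac12\log(1+z^2)\Big)$$
has positivity set $\mathcal D\subset\{|y|<1-1/h,\ |z|<R\}$.

Let $\chi_h\in C_c^\infty(-1,1)$ equal $1$ for $|y|\le1-1/(2h)$, with $j$th derivative $O(h^j)$. Let $\chi\in C_c^\infty(-2,2)$ equal $1$ on $[-1,1]$. Define
$$\boldsymbol b_R=\nabla^\perp\big(z\,q(y)\,\chi_h(y)\,\chi(z/R)\big).$$
Up to factors $h^C$, the stream function has size $R$, and each $z$-derivative gains a factor $R^{-1}$. This gives (4.3).

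In $\mathcal D$ we have $\boldsymbol b_R=(q,-zq')$. By (E.1),
$$\Lambda(\boldsymbol b_R\cdot\nabla-\Delta)w_R=2q'-q^2-\frac{q'}{1+z^2}+\frac{1-z^2}{(1+z^2)^2}\le\Lambda.\tag{E.2}$$
The maximum principle in $\mathcal D$ gives $w(0,0)\ge h/\Lambda\ge(h-4)/\pi^2$. ∎

### E.2 Survival in One Cell

Equation (3.1) governs the density of the diffusion
$$dX=\boldsymbol c(s,X)\,ds+\sqrt2\,dW,\qquad X=(Y,Z),$$
killed at the time $\tau$ when it reaches a wall. By (3.2), $w(T,X_0)=\mathbb E\tau$.

**Lemma E.1.** *Let $h$ be large, $\boldsymbol c=-\boldsymbol b_R$ and $t_1=h/\pi^2-h^{3/4}$. Suppose that $B(Y_0)\le2\sqrt h$ and $|Z_0|\le h$. With probability at least $1-Ch^{-1/4}$, the process stays in $\mathcal D$ until $t_1$ and satisfies $B(Y_{t_1})\le\sqrt h$.*

*Proof.* Let $\tau'$ be the exit time from $\mathcal D$. Itô's formula and (E.2) give
$$\mathbb E\tau'\ge w_R(X_0)\ge h/\pi^2-C\sqrt h.$$
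Applying (3.4) to $S=\{|z|<R\}$ gives $\mathbb E(\tau'-h/\pi^2)_+\le C\sqrt h$. Together these imply $\mathbb E(h/\pi^2-\tau')_+\le C\sqrt h$. By Markov's inequality, $\mathbb P(\tau'\le t_1)\le Ch^{-1/4}$.

By (E.1), $B\le q^2/2$. In $\mathcal D$, the generator applied to $B$ is therefore $q'-q^2\le\Lambda/2-B$. Itô's formula for $e^sB(Y_s)$, stopped at $\tau'$, yields
$$\mathbb E\big[B(Y_{t_1});\,\tau'>t_1\big]\le e^{-t_1}B(Y_0)+\Lambda/2\le C.$$
A second application of Markov's inequality finishes the proof. ∎

### E.3 The Cascade

We construct $\boldsymbol c$ in adjoint time, with $h=\log R$ large and $X_0=(0,0)$. Put $J=\lceil R/h\rceil+1\le R/8$, and define sets of cell centres by
$$\mathcal C_0=\{0\},\qquad\mathcal C_{j+1}=\{p+iR^{n-j}:p\in\mathcal C_j,\ i\in\mathbb Z,\ |i|\le J\}.$$
For $j\le n$, the set $\mathcal C_j$ has at most $R^j$ points. They are at least $R^{n+1-j}$ apart and lie in $|z|\le R^{n+1}/4$.

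Choose offsets $\omega_0,\dots,\omega_{n-1}\in[0,h)$. Each round $j=0,\dots,n-1$ has two phases.

**Stretching.** Switch on the drift $-\sum_{p\in\mathcal C_j}\boldsymbol b_R(y,z-p)$ smoothly in time $R^{-2}$. Hold it for time $t_1$, then switch it off in time $R^{-2}$. The cells have disjoint supports.

**Separation.** For $p\in\mathcal C_j$ and $|i|\le J$, let $z_{p,i}(s)$ move from $p+\omega_j+ih$ to $p+iR^{n-j}$ in time $h^{-8}$. Use the same smooth convex interpolation for all these points, flat at both ends. The points remain at least $h$ apart. The drift has stream function
$$-\sum_{p,i}\dot z_{p,i}(s)\,y\,\chi_h(y)\,\eta\big(z-z_{p,i}(s)\big).$$
Here $\eta\in C_c^\infty(-h/2,h/2)$ equals $1$ for $|z|\le h/2-1$, and its derivatives are bounded independently of $h$. The summands have disjoint supports. In the moving box
$$|y|\le1-1/(2h),\qquad|z-z_{p,i}|\le h/2-1,$$
the drift is the translation $(0,\dot z_{p,i})$.

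Let $T$ be the total duration. Set $\boldsymbol b(t)=-\boldsymbol c(T-t)$ on $[0,T]$ and $\boldsymbol b=0$ otherwise. This flow fits in the span and is admissible.

**Power.** By (4.3) and disjointness of the supports, $\|\boldsymbol c\|_{H^1}+\|\partial_s\boldsymbol c\|_2$ is at most
$$h^CR^{j/2+7/2}\ \text{ during stretching},\qquad h^CR^{(j+1)/2}R^{n+1-j}\ \text{ during separation}.$$
Both bounds are at most $h^CR^{n+3/2}$, because $n\ge3$ and $0\le j\le n-1$. By (2.3), $\mathcal P(t)\le R^{2n+4}$ for large $R$.

**Survival.** Take the offsets independent, uniformly distributed, and independent of $W$. With probability $1-o(1)$, the Brownian displacement stays below $h^{-3}$ on each of the $3n$ switching and separation intervals. During a switching interval, the drift contributes a further displacement of at most $R^{-1}h^C$. Since $|B'|\le2h^3$, such displacements change $B(Y)$ by $O(1)$.

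Suppose that a holding period begins with $B(Y)\le2\sqrt h$ and $|Z-p|\le h$ for some $p\in\mathcal C_j$. For $j=0$ this has probability $1-o(1)$. By Lemma E.1, with probability $1-o(1)$ the particle survives that period and ends it with $B(Y)\le\sqrt h$ and $|Z-p|<R$.

Its position at that moment is independent of $\omega_j$. So with probability $1-4/h$ it lies within $h/2-2$ of a point $p+\omega_j+ih$ with $|i|\le J$. It also satisfies $|Y|<1-1/h$. The displacement bounds then keep it inside the corresponding moving box throughout the separation. It begins the next holding period with $B(Y)\le2\sqrt h$, within distance $h$ of a point of $\mathcal C_{j+1}$.

By induction, $\mathbb P(\tau\ge nt_1)\ge1-o(1)$ on average over the offsets, and hence for some fixed offsets. For that choice,
$$\pi^2w(T,0,0)=\pi^2\,\mathbb E\tau\ge(n-o(1))h.\qquad∎$$
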